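# Station Keeping Without Thrust in a Nonuniform Irrotational Current: Exact Local Criteria for a Planar Craft with Quadratic Damping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Station keeping with no thrust and no sensing is considered for a neutrally buoyant marine craft in a steady, planar, incompressible, irrotational current. The three degrees-of-freedom maneuvering model is used, with dissipative quadratic damping and Taylor's current-gradient force. Although an Earnshaw-type argument suggests otherwise, the model has locally exponentially stable stations. For every such current, the points that are stable stations for some admissible inertia and damping are determined exactly. For weathervaning craft, they are the points where the Schwarzian derivative of the complex potential $F$ satisfies $|S_F|<\frac12|F''/F'|^2$, except stagnation points and points where the water accelerates directly downstream. For craft that align quickly with the relative flow, a closed-form criterion, sharp up to its boundary, decides whether some current can hold the craft. With isotropic inertia and heading-independent lift and drag, the exact threshold is a lift-to-drag ratio of $2\sqrt2$.

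## I. Introduction

A craft on station usually treats the current as a load to be measured and cancelled. Cancelling it consumes energy throughout the mission and depends on reliable sensors. Weather optimal positioning [1] reduces the load by turning the bow into it. Walters et al. [2] cancel an irrotational current by feedforward and learn an approximately optimal policy for the remaining dynamics. Their experiment takes place beside the vent of a spring, where the current also has a gradient, and a gradient exerts a force that can oppose drag. This raises the question of whether an irrotational current can itself keep a craft on station and, if so, where.

The gradient force was calculated by Taylor [3] and is part of the rigid body models in [4] and [5]. The stability of a small body in a nonuniform flow was studied in [6]. Classical reasoning suggests a negative answer: a small sphere in an ideal fluid moves in a potential proportional to minus the squared current speed, and this potential is superharmonic. As in Earnshaw's theorem, it has no strict minimum. Instability results of the same type for solenoidal forces are given in [7], and the steady motions found in [8] for a circular foil near a point source are all unstable. A passive body can overcome its drag in a vortex wake [9], but that flow is neither steady nor irrotational.

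In this paper, the question is answered for the planar maneuvering model with Taylor's force and quadratic damping. Theorem 1 gives necessary and sufficient conditions for a point to be a locally exponentially stable station of some unpowered craft. Theorem 2 determines, apart from boundary cases, which quickly aligning craft can be held by some current. To the author's knowledge, neither these criteria nor the existence of such stations has been established before.

The criteria are evaluated for a pier and for vents, and an explicit stable station is given. The appendices treat a current of slowly varying strength and give an example with six degrees-of-freedom (DOF).

## II. Vehicle Model

The horizontal plane is identified with $\mathbb C$, and $[w;x]$ denotes the vector $(\operatorname{Re}w,\operatorname{Im}w,x)^T$. A *current* is a velocity field $\overline{F'(z)}$ with $F'$ holomorphic. As in [2], the craft is neutrally buoyant, and its centers of gravity and buoyancy lie on one vertical line.

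Let $z\in\mathbb C$ be the position of that line and $\psi$ the heading. Let $\nu_r=[q;r]$ collect the body-fixed velocity $q\in\mathbb C$ relative to the water and the yaw rate $r$. The inertia matrix, including added mass, is $M$, and $p\in\mathbb C$ denotes the translational part of $M\nu_r$. The equations of motion are (cf. [4], [5], [10])

$$\dot z=\overline{F'(z)}+e^{i\psi}q,\qquad \dot\psi=r,\tag{1}$$

$$M\dot\nu_r+h(\nu_r)+\big[e^{-2i\psi}\,\overline{F''(z)}\,\bar p\,;\,0\big]=\tau_b,\tag{2}$$

where $\tau_b$ is the control input and

$$h(\nu_r)\triangleq[\,irp\,;\operatorname{Im}(\bar qp)\,]+D(\nu_r)\nu_r$$

is the sum of the Coriolis and damping terms. These are the Euler–Lagrange equations of $\frac12\nu_r^TM\nu_r$ with the applied load $\tau_b-D(\nu_r)\nu_r$. The bracket in (2) is Taylor's force. It vanishes in a uniform current, which leaves the usual relative-velocity model.

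**Assumption 1.** The matrix $M$ is symmetric positive definite. The map $\nu_r\mapsto D(\nu_r)\nu_r$ is continuously differentiable, is positively homogeneous of degree two, and satisfies $\nu_r^TD(\nu_r)\nu_r>0$ for $\nu_r\ne0$.

A *craft* is any inertia and damping that satisfy Assumption 1. Since the Coriolis term is quadratic and does no work, the conditions on the damping are equivalent to the same conditions on $h$.

*Remark 1.* All results concern the model. It treats the craft as small compared with the scale of the current and omits any direct dependence of damping on the current gradient. It is not claimed that every craft satisfying Assumption 1 is realized by a hull shape.

## III. Problem Formulation

### A. Free Stations

From now on, $\tau_b=0$. A point $z_0$ is a *free station* of a craft if (1)–(2) has a locally exponentially stable equilibrium with $z=z_0$. Equivalently, the Jacobian at that equilibrium is Hurwitz [11, Cor. 4.3].

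At a stagnation point every heading gives an equilibrium, so such a point is not a free station. Where $F'F''\neq0$, define

$$a\triangleq\frac{|F'|\,\overline{F''}}{\overline{F'}^{\,2}},\qquad \sigma\triangleq\frac{2F'F'''}{(F'')^2}-3=\frac{2S_F}{(F''/F')^2},\tag{3}$$

where $S_F\triangleq F'''/F'-\frac32(F''/F')^2$ is the Schwarzian derivative. The real part of $a$ is the logarithmic derivative of the speed along a streamline, and its imaginary part is the curvature of the streamline. Thus $a\in(0,\infty)$ means that the water accelerates directly downstream.

Both quantities are unchanged by rigid motions of the earth-fixed axes. They are also unchanged when $F$ is multiplied by a positive constant, which by homogeneity only rescales time and velocity in (1)–(2). The body axes may be rotated as well. An equilibrium away from stagnation points can therefore be normalized to

$$z_0=0,\qquad F'(0)=-1,\qquad \psi=0,\qquad \nu_r=e_1\triangleq[1;0].$$

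Let $p_0$ be the value of $p$ there. Then $a=\overline{F''(0)}$, and the equilibrium condition is

$$h(e_1)=[f;0],\qquad f=-a\bar p_0.\tag{4}$$

A direction of relative motion with zero yaw moment, such as $e_1$ in (4), is called a *trim*. Assumption 1 gives $\operatorname{Re}f>0$ and $\operatorname{Re}p_0>0$, so the angles

$$\lambda\triangleq\arg f,\qquad \chi\triangleq\arg p_0$$

lie in $(-\pi/2,\pi/2)$. The lift-to-drag ratio is $|\tan\lambda|$, and $\chi$ is the angle between velocity and momentum. By (4),

$$a=-|f/p_0|\,e^{i(\lambda+\chi)}\notin[0,\infty).\tag{5}$$

In particular, $F''(0)\ne0$.

Write $\nu_r-e_1=(u,v,r)^T$, and define the yaw stiffness $n\triangleq-\partial_vh_3(e_1)$. The craft is *weathervaning* at the trim if $n>0$. This means that the yaw moment is restoring when the craft is pivoted at its origin in a uniform stream.

### B. Linearized Model

Let

$$k\triangleq\tfrac12(\bar\sigma+3),\qquad \zeta\triangleq a\bar z,\qquad \omega\triangleq(v,r)^T.$$

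By (3), $\overline{F''(z)}=a(1-k\zeta)+O(|z|^2)$. Variations in position and heading therefore change Taylor's term by $f(k\zeta+2i\psi)$. The variation $u$ changes it by $-fu$ and, by homogeneity, changes $h$ by $[2fu;0]$. Hence the linearization is

$$\dot\zeta=a\big(\bar\zeta+u-i(v+\psi)\big),\qquad\dot\psi=r,\tag{6}$$

$$M(\dot u,\dot v,\dot r)^T+[fy;0]+K\omega=0,\qquad y\triangleq k\zeta+u+2i\psi.\tag{7}$$

The columns of $K\in\mathbb R^{3\times2}$ are the derivatives of $h+[a\bar p;0]$ with respect to $v$ and $r$ at $e_1$. In particular, $K_{31}=-n$.

It will be used repeatedly that the real-linear map $w\mapsto\alpha_1w+\alpha_2\bar w$ has determinant $|\alpha_1|^2-|\alpha_2|^2$.

## IV. Craft Design

### A. Preliminaries

**Lemma 1.** For any symmetric positive definite $M$, any $a$, any $f$ with $\operatorname{Re}f>0$, and any $K$, there is a craft with inertia $M$, with $h(e_1)=[f;0]$, and with this matrix $K$.

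*Proof:* Let $B$ be the matrix whose columns are $[f;0]$ and the required values of $\partial_vh(e_1)$ and $\partial_rh(e_1)$. Set $h(0)=0$ and

$$h(x)=\|x\|Bx+\Lambda\,\frac{x_2^2+x_3^2}{\|x\|}\,x .$$

This map is homogeneous of degree two and smooth away from zero, so it is $C^1$. It has the required value and derivatives at $e_1$. Since $B_{11}>0$, the form $x^TBx+\Lambda(x_2^2+x_3^2)=x^Th(x)/\|x\|$ is positive definite for large $\Lambda$. ∎

Two standard results are also used.

*Time-scale separation* [12, Ch. 2]. Consider $\dot x_1=A_{11}x_1+A_{12}x_2$ and $\epsilon\dot x_2=A_{21}x_1+A_{22}x_2$, with $A_{22}$ Hurwitz. As $\epsilon\downarrow0$, the slow eigenvalues tend to those of the reduced matrix $A_{11}-A_{12}A_{22}^{-1}A_{21}$, and the real parts of the others tend to $-\infty$. The convergence is uniform over compact sets of such data.

*Output feedback* [13]. Suppose a controllable and observable real system has $n_x$ states, $n_u$ independent inputs and $n_y$ independent outputs, with $n_x\le n_u+n_y-1$. Then real static output feedback can place its poles arbitrarily close to any self-conjugate set.

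### B. Design for a Given Point

**Lemma 2.** If $a\notin[0,\infty)$, $|\sigma|\ne1$ and $\sigma\neq-3$, then some craft satisfies (4) and makes (6)–(7) exponentially stable.

*Proof:* The craft is chosen so that its sway and yaw act as an output feedback controller.

*Step 1: inertia.* Since $a\notin[0,\infty)$, there is a real $\beta$ for which $p_0=1+i\beta$ and $f=-a\bar p_0$ satisfy $\operatorname{Re}f>0$. Let

$$M=\mu\mu^T+\epsilon\begin{bmatrix}0&0\\0&N\end{bmatrix},\qquad \mu\triangleq(1,\beta,\delta)^T,$$

where $\delta\in\mathbb R$, a symmetric positive definite $N\in\mathbb R^{2\times2}$, and $\epsilon>0$ will be chosen in that order. Then $M$ is positive definite and $Me_1=[p_0;\delta]$. Define

$$\tilde u\triangleq u+\beta v+\delta r,\qquad \tilde y\triangleq k\zeta+\tilde u+2i\psi,\qquad Y\triangleq\begin{bmatrix}\beta\operatorname{Re}(f\tilde y)-\operatorname{Im}(f\tilde y)\\ \operatorname{Re}(f\tilde y)\end{bmatrix}.$$

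The map $\tilde y\mapsto Y$ is invertible.

Subtract $\beta$ and $\delta$ times the first row of (7) from the second and third rows, respectively. Since $y-\tilde y$ depends only on $\omega$, the result is

$$\dot{\tilde u}=-Y_2+g^T\omega,\qquad \epsilon N\dot\omega=\operatorname{diag}(1,\delta)\,Y-H\omega,\tag{8}$$

where $g\in\mathbb R^2$ and $H\in\mathbb R^{2\times2}$ can be assigned freely through $K$. For $l\in\mathbb R^2$ and an invertible $L\in\mathbb R^{2\times 2}$, take

$$H=\operatorname{diag}(1,\delta)L^{-1},\qquad g^T=\big(l^T+(0,1)\big)L^{-1}.$$

For $\delta\ne0$, the reduced system of (6) and (8) is the plant

$$\dot\zeta=a\big(\bar\zeta+\tilde u-i\psi-(\beta+i)v-\delta r\big),\qquad\dot\psi=r,\qquad\dot{\tilde u}=w,\tag{9}$$

closed by the feedback $w=l^TY$, $(v,r)^T=LY$.

*Step 2: slow dynamics.* Consider (9) with $\delta=0$. It has four states, three independent inputs $(w,v,r)$, and two independent outputs $Y$. It is controllable because $(w,r)$ steers $\tilde u+i\psi$, which enters the $\zeta$ equation through an invertible map.

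Its open-loop eigenvalues are $\pm|a|$ and $0$, so observability can be checked on real eigenvectors.

- For $\pm|a|$, an eigenvector has $\tilde u=\psi=0$. Then $\tilde y=k\zeta\ne0$ because $\sigma\ne-3$.
- For $0$, an eigenvector has $\tilde u+i\psi=-\zeta$. Then $\tilde y=\frac12(\bar\sigma\zeta+\bar\zeta)\ne0$ because $|\sigma|\ne1$.

Since $4=3+2-1$, stabilizing gains $(l,L)$ exist. They form an open set, so $L$ may be taken invertible with $(L^{-1})_{12}\ne0$. The same gains stabilize (9) for all small $|\delta|$.

*Step 3: fast dynamics.* Choose $\delta\neq0$ small and of the same sign as $\det L$, so that $\det H>0$. As $\delta\to0$,

$$\det(H+H^T)\to-\big((L^{-1})_{12}\big)^2<0.$$

For small $|\delta|$ there is therefore a vector $x$ with $x^THx>0$. Let $N^{-1}=xx^T+\kappa I$ with $\kappa>0$ small. Then $N^{-1}H$ has positive trace and determinant, so $-N^{-1}H$ is Hurwitz.

By time-scale separation, (6)–(7) is exponentially stable for small $\epsilon$. Lemma 1 supplies the damping. ∎

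### C. Vanes

The inertia in Lemma 2 is nearly singular, and its damping is tailored to the point. A more conventional class is considered next.

A *vane* is a craft together with a trim at which:

- $M=\operatorname{diag}(M_t,I_z)$ with $M_t\in\mathbb R^{2\times2}$;
- the damping force has zero derivative with respect to $r$;
- $n>0$ and $b\triangleq\partial_rh_3(e_1)>0$.

With $\epsilon\triangleq b/n$ and $\vartheta\triangleq I_zn/b^2$, the last row of (7) reads $\vartheta\epsilon^2\dot r+\epsilon r=v$. Thus $\epsilon$ is the time scale on which the vane aligns with the relative flow. The limit $\epsilon\downarrow0$ is taken with $M_t$, $\vartheta$, $f$ and the $v$-derivative of the force held fixed. Such vanes exist for every $\epsilon$ by Lemma 1.

Let $p_1\in\mathbb C$ represent the second column of $M_t$, and define

$$\xi\triangleq u+i\psi+(p_1/p_0)v,\qquad j\triangleq\operatorname{Im}(p_1/p_0)=\det M_t/|p_0|^2>0.$$

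Then $v=(\operatorname{Im}\xi-\psi)/j$. The first two rows of (7) state that $p_0\dot\xi+fy$ is a fixed complex multiple of $v$. The variables $(\zeta,\xi)$ are slow, while $\psi$ and $\tilde r\triangleq\epsilon r$ obey

$$\epsilon\dot\psi=\tilde r,\qquad \epsilon\vartheta\dot{\tilde r}=-\tilde r+(\operatorname{Im}\xi-\psi)/j.$$

This fast system is Hurwitz, and its steady state has $v=0$. The reduced system is

$$\dot\zeta=a(\bar\zeta+\bar\xi),\qquad \dot\xi=-\gamma\big(k\zeta+\tfrac32\xi-\tfrac12\bar\xi\big),\qquad\gamma\triangleq f/p_0.\tag{10}$$

**Lemma 3.** With time measured in units of $1/|a|$, the characteristic polynomial of (10) is

$$\Delta(s)=s^4+c_3s^3+s^2+c_1s+\tfrac14(1-|\sigma|^2),$$

where

$$c_3=3\cos(\lambda-\chi),\qquad 2c_1=\operatorname{Re}\big[\bar\sigma e^{i\lambda}(\cos\chi-3i\sin\chi)\big]-3\cos(\lambda+\chi).$$

It is Hurwitz if and only if

$$|\sigma|<1\qquad\text{and}\qquad|2c_1-c_3|<|\sigma|\,c_3.\tag{11}$$

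*Proof:* In these units, $a=-e^{i(\lambda+\chi)}$ and $\gamma=e^{i(\lambda-\chi)}$. Substituting $\zeta=a\bar z$ and $\xi=\dot z-a\bar z$ into (10) gives

$$\ddot z+\tfrac32\gamma\dot z+\tfrac12\gamma\bar az-\big(a+\tfrac12\gamma\big)\dot{\bar z}+\tfrac12\gamma a\bar\sigma\bar z=0.\tag{12}$$

For real $s$, it follows that

$$\Delta(s)=\big|s^2+\tfrac32\gamma s+\tfrac12\gamma\bar a\big|^2-\big|(a+\tfrac12\gamma)s-\tfrac12\gamma a\bar\sigma\big|^2 .$$

The coefficient of $s^3$ is $3\operatorname{Re}\gamma$. That of $s^2$ is $(\frac94+\operatorname{Re}\gamma\bar a)-(\frac54+\operatorname{Re}\gamma\bar a)=1$. That of $s$ is $\frac32\operatorname{Re}a+\operatorname{Re}[\bar\sigma(\gamma+a/2)]=c_1$.

The Routh–Hurwitz conditions are $|\sigma|<1$, $0<c_1<c_3$, and $4c_1(c_3-c_1)>c_3^2(1-|\sigma|^2)$. Together they are equivalent to (11). ∎

One family needs no limit. A *round craft* has $M=\operatorname{diag}(m,m,I_z)$ and

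$$D(\nu_r)\nu_r=\big[(c_D+ic_L)|q|q\;;\;b\|\nu_r\|r-n|q|\operatorname{Im}q\big],\tag{13}$$

where $c_D,b,n>0$ and $n^2<4bc_D$. The last inequality makes the damping dissipative. The force in (13) is that of a point-mass glider with constant lift and drag coefficients.

## V. Stability Analysis

**Theorem 1.** For the model (1)–(2) under Assumption 1, a point is a free station of some craft if and only if, at that point,

$$F'F''F'''\ne0,\qquad a\notin(0,\infty),\qquad|\sigma|\ne1.$$

Every exponentially stable equilibrium satisfies $n(1-|\sigma|)>0$, and every equilibrium with $n(1-|\sigma|)<0$ is unstable. Consequently, a point is a free station of some craft at a weathervaning trim if and only if

$$F'\ne0,\qquad |S_F|<\tfrac12\left|\frac{F''}{F'}\right|^2,\qquad a\notin(0,\infty).\tag{14}$$

*Proof:* The conditions $F'F''\ne0$ and $a\notin(0,\infty)$ are necessary by Section III-A. Given these, $F'''=0$ is equivalent to $\sigma=-3$, that is, to $k=0$. In that case the subspace $\psi=u=v=r=0$ is invariant under (6)–(7). On it $\dot\zeta=a\bar\zeta$, which has the eigenvalue $|a|>0$. Hence $F'''\ne0$ is necessary.

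Let $\mathcal A$ be the Jacobian and $\eta\triangleq[z;\psi]$. The linearized kinematics give $(u,v,r)^T=\dot\eta-[\zeta+i\psi;0]$, so (7) takes the form

$$M\ddot\eta+K_1\dot\eta+K_0\eta=0,$$

and $\det(-\mathcal A)=\det K_0/\det M$.

To compute $K_0$, set $\dot\eta=0$. Then $r=0$, $u=-\operatorname{Re}\zeta$ and $\psi=-v-\operatorname{Im}\zeta$. Therefore $y=\frac12(\bar\sigma\zeta+\bar\zeta)-2iv$, and

$$K_0\eta=\big[\tfrac12f(\bar\sigma\zeta+\bar\zeta)+\alpha v\;;\,-nv\big]$$

for a constant $\alpha\in\mathbb C$. As a map of $(\zeta,v)$, this is block triangular with determinant $\frac14n|f|^2(1-|\sigma|^2)$. The change of variables $(z,\psi)\mapsto(\zeta,v)$ has determinant $|a|^2$. Thus

$$\det(-\mathcal A)=\frac{|af|^2}{4\det M}\;n\,(1-|\sigma|^2).\tag{15}$$

If $\mathcal A$ is Hurwitz, then (15) is positive. If (15) is negative, then $\mathcal A$ has a positive real eigenvalue, and the equilibrium is unstable [11, Thm. 4.7]. This proves the sign statements and the necessity of $|\sigma|\ne1$.

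Sufficiency is Lemma 2. Finally, $|\sigma|<1$ implies $\sigma\ne-3$, and by (15) the craft from Lemma 2 then has $n>0$. This proves (14). ∎

**Theorem 2.** Consider a family of vanes as in Section IV-C, and the inequalities

$$\cos(\lambda-\chi)>0,\qquad 3\cos(\lambda+\chi)<\sqrt{1+8\sin^2\chi}.\tag{16}$$

(a) If both hold, there is a $c\in\mathbb C$ such that, for all sufficiently small $\epsilon$, the vane has a free station in the current with potential $F=z+c\log z$.

(b) If either is strictly reversed, then for all sufficiently small $\epsilon$, every equilibrium at the given trim, in every current, is unstable.

(c) A round craft has a free station in some current if and only if $|c_L|>2\sqrt2\,c_D$.

*Proof:* First, it is shown that (11) holds for some $\sigma$ exactly when (16) holds. Let $R_\chi\triangleq\sqrt{1+8\sin^2\chi}$. By Lemma 3,

$$2c_1\le R_\chi-3\cos(\lambda+\chi)\qquad\text{for }|\sigma|\le1.\tag{17}$$

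A Hurwitz polynomial has $c_3,c_1>0$, so (16) is necessary.

Conversely, assume (16). As $\sigma$ runs over the unit circle, $2c_1$ covers the interval with endpoints $-3\cos(\lambda+\chi)\pm R_\chi$. The upper endpoint is positive. The lower endpoint is less than $c_3$, because

$$\cos(\lambda+\chi)+\cos(\lambda-\chi)=2\cos\lambda\cos\chi>0.$$

Hence some $\sigma$ of modulus one gives $|2c_1-c_3|<c_3$. Reducing its modulus slightly gives (11).

(a) Take this $\sigma$. For $F=z+c\log z$, (3) gives $\sigma(z)=1+4z/c$, so the value is attained at $z_0=c(\sigma-1)/4$. At that point,

$$\bar a=-\left|\frac{\sigma+3}{\sigma-1}\right|\frac{16}{c\,(\sigma+3)^2}.\tag{18}$$

Choose $c$ so that $a=-f/\bar p_0$. Then (4) holds and (10) is Hurwitz. Time-scale separation gives the claim.

(b) The trim fixes $a$, so the normalized Jacobian depends on the current only through $\sigma$. If $|\sigma|>1$, Theorem 1 gives instability for every $\epsilon$. If $|\sigma|\le1$, then either $c_3<0$ or, by (17), $c_1<0$. A real monic polynomial with a negative coefficient has a root in the open right half-plane. Since the disk $|\sigma|\le1$ is compact, time-scale separation gives instability on the whole disk for all small $\epsilon$.

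(c) For a round craft, $Q\triangleq e^{i\psi}q$ satisfies

$$\dot z=\overline{F'}+Q,\qquad m\dot Q+m\,\overline{F''Q}+(c_D+ic_L)|Q|Q=0,$$

which does not involve $\psi$. The linearization is exactly (10), with $\xi=Q-1$, $\chi=0$ and $\tan\lambda=c_L/c_D$. The remaining eigenvalues are the roots of $I_zs^2+bs\pm n$ at the two trims $q=\pm1$, and they are stable at $q=1$.

By the first part of the proof and (18), a free station therefore exists in some current exactly when $3\cos\lambda<1$. This is the inequality $|c_L|>2\sqrt2c_D$. ∎

*Remark 2.* For a round craft at a free station, the stiffness in (12) has eigenvalues $-\frac12(1\pm|\sigma|)$, so the station is statically repelling in every direction. Lift supplies a gyroscopic force, but positive definite damping would destroy gyroscopic stabilization by the Kelvin–Tait–Chetaev theorem. The symmetric part of the damping in (12) has eigenvalues $\frac12(3\cos\lambda\pm1)$, and it is indefinite exactly above the threshold $2\sqrt2$. Stabilization by gyroscopic forces with indefinite damping is known for abstract linear systems [14]. Here it arises from a force law that always dissipates energy relative to the water.

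*Remark 3.* A port–starboard symmetric vane heading into the flow has $\lambda=\chi=0$ and falls under Theorem 2(b). Added mass can lower the threshold considerably. Principal masses in the ratio $2:1$ allow $\sin\chi=1/3$, and (16) then holds at $\lambda=\pi/4$, a lift-to-drag ratio of one.

## VI. Examples

### A. Location of the Stations

Let $\mathcal Z$ be the set defined by (14).

*Circular pier.* For $F=z+1/z$ on $|z|>1$, (3) gives $\sigma=-3z^2$. Thus $\mathcal Z$ is empty, and no craft can be held at a weathervaning trim anywhere in this flow.

*Vent and outlet.* For $F=\log\frac{z+1}{z-1}$, (3) gives $\sigma=z^{-2}$ and $\bar a=|F'|z$. Thus $\mathcal Z=\{|z|>1\}\setminus(1,\infty)$. This is the exterior of the circle with the vent and outlet as a diameter, less the ray behind the outlet.

*Vent in any ambient current.* Let $F=c\log z+F_0$, with $\operatorname{Re}c>0$ and $F_0$ holomorphic and nonconstant near $0$. Then $\mathcal Z$ has points arbitrarily close to the vent. To see this, set $w\triangleq1/F'=z/(c+zF_0')$, so that

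$$\sigma=1-2ww''/(w')^2,\qquad\bar a=-w'/|w|.$$

The function $\sigma$ is holomorphic at $0$, equals $1$ there, and is nonconstant because $w$ is not linear. By the open mapping theorem, $|\sigma|<1$ somewhere in every neighborhood of $0$. Also $\operatorname{Re}a<0$ near $0$, since $w'(0)=1/c$.

### B. An Explicit Station

Consider a swirling vent in a uniform stream, and the point $z_0$, given by

$$F=z+(3+4i)\log z,\qquad z_0=-\frac{24+7i}{16}.$$

Here $\sigma=3i/4$, and (18) gives

$$-a=\frac{256\sqrt{17}}{1275}\cdot\frac{13+84i}{85}.$$

Take any round craft with $(c_D+ic_L)/m=-a$. Its lift-to-drag ratio is $84/13\approx6.5$, and

$$\Delta(s)=s^4+\tfrac{39}{85}s^3+s^2+\tfrac{12}{85}s+\tfrac{7}{64}.$$

Condition (11) reads $15<\frac34\cdot39$, so $z_0$ is a free station. Since the Jacobian is Hurwitz, a nearby stable equilibrium persists under every sufficiently small $C^1$ perturbation of the equations.

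## VII. Conclusion

In the planar model with Taylor's force and quadratic damping, a steady irrotational current can hold an unpowered craft on station with local exponential stability. The possible stations are characterized by the first three derivatives of the complex potential, and the Schwarzian derivative decides whether the craft must be weathervaning or statically unstable in yaw. For a round craft, the exact requirement is a lift-to-drag ratio above $2\sqrt2$. The size of the region of attraction and the realization of the craft by particular hulls are not addressed.

## Appendix A: Extension to a Current of Varying Strength

Let $(z_0,\psi_0,\nu_{r0})$ be an exponentially stable equilibrium for $F$. Replace $F$ by $\rho(t)F$, where $\rho>0$ is continuously differentiable, and add linear damping $D_L\nu_r$ to the left side of (2). Define

$$Z\triangleq\Big(z-z_0,\ \psi-\psi_0,\ \frac{\nu_r}{\rho}-\nu_{r0}\Big),\qquad \bar d\triangleq\sup_{t\ge0}\Big(\frac{|\dot\rho|}{\rho^2}+\frac{\|M^{-1}D_L\|}{\rho}\Big).$$

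**Proposition 1.** There are constants $k_0,k_1,k_2>0$, independent of $\rho$ and $D_L$, such that $\|Z(0)\|+\bar d\le k_0$ implies

$$\|Z(t)\|\le k_1\|Z(0)\|\,e^{-k_2\int_0^t\rho}+k_1\bar d\qquad\text{for all }t\ge0.$$

*Proof:* Use the time $\int_0^t\rho$ and the velocity $\tilde\nu\triangleq\nu_r/\rho$. By homogeneity, the equations become (1)–(2) for $F$, with the added acceleration

$$-\big(\dot\rho\rho^{-2}I+\rho^{-1}M^{-1}D_L\big)\tilde\nu.$$

Near the equilibrium, this is bounded by a constant multiple of $\bar d$. The estimate is then the standard bound for a bounded perturbation of an exponentially stable equilibrium [11, Lemma 9.2]. ∎

The strength of the current may therefore vary over a wide range without being measured, provided it varies slowly and quadratic damping dominates.

## Appendix B: Extension to Six Degrees-of-Freedom

Let a round craft have a free station for $F$, normalized as in Section III-A. Let $x,Q\in\mathbb R^3$ be the earth-fixed position and relative velocity, $R\in SO(3)$ the attitude, and $\Omega$ the body-fixed angular velocity. With the offset of the center of gravity retained only in a restoring moment of stiffness $k_G>0$, a six DOF version of the craft in the current $\nabla\phi$ is

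$$\dot x=\nabla\phi+Q,\qquad m\dot Q+m(\nabla^2\phi)Q+\|Q\|\big(c_DQ+c_L(Re_3)\times Q\big)=0,$$

$$\dot R=R\,\Omega^\times,\qquad I_z\dot\Omega+b\|(Q,\Omega)\|\Omega-n\|Q\|(Q^TRe_2)e_3+k_G(R^Te_3)\times e_3=0.$$

Here $\nabla^2\phi$ is the Hessian, $\Omega^\times$ is the cross-product matrix, and $e_3$ is vertical. The damping is again dissipative because $n^2<4bc_D$.

**Proposition 2.** For all sufficiently small $\delta>0$, the equilibrium $(x,Q,R,\Omega)=(0,e_1,I,0)$ is locally exponentially stable for the harmonic potential

$$\phi=\operatorname{Re}F(x_1+ix_2)+\delta\big(\tfrac12x_1x_3^2-\tfrac16x_1^3\big).$$

*Proof:* The cubic is harmonic and changes neither $\nabla\phi(0)$ nor $\nabla^2\phi(0)$, so the equilibrium is preserved. In the linearization, the roll angle $\theta_1$ and the pitch angle $\theta_2$ each obey $I_z\ddot\theta+b\dot\theta+k_G\theta=0$. Heave obeys

$$m\ddot x_3+c_D\dot x_3+m\delta x_3=-c_L\theta_1.$$

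The horizontal and yaw variables obey the planar linearization with an $O(\delta)$ change. The Jacobian is therefore block triangular, and each diagonal block is Hurwitz for small $\delta>0$. ∎
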